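# Consistent Query Answering for Simple Primary Keys on Unions of GraphBCQ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Boolean query $Q$, the problem $\mathsf{CERTAINTY}(Q)$ asks whether $Q$ holds in all repairs of a database that may violate its primary keys. Koutris, Ouyang and Wijsen introduced the class $\mathsf{GraphBCQ}$ of conjunctive queries in which each key is a single variable, distinct atoms have distinct keys, and no atom repeats a variable. They classified its Berge-acyclic members and left the others as an open challenge.

We determine how far tractability extends, for all finite unions of $\mathsf{GraphBCQ}$ queries. Cycles, self-joins and constants are allowed. For every such union, $\mathsf{CERTAINTY}(Q)$ is in **PTIME** or **coNP**-complete, and it is decidable which case applies. The boundary is governed by matroids: a failure of the circuit elimination axiom among minimal matches yields **coNP**-hardness. We also give a family of single queries in which the tractable members, unless **PTIME** = **NP**, are exactly those that describe a cyclic projective plane.

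## 1 Introduction

A database that violates its primary keys contains groups of facts with the same relation name and key. A *repair* keeps one fact from each group. Consistent query answering [2] accepts an answer only if all repairs support it. For a fixed Boolean query $Q$, this gives the following problem.

> **PROBLEM** $\mathsf{CERTAINTY}(Q)$
> **Input:** A database $\mathbf{db}$.
> **Question:** Do all repairs of $\mathbf{db}$ satisfy $Q$?

For unions of conjunctive queries the problem is in **coNP**. The main obstacle to locating its tractable cases is the presence of self-joins.

Koutris, Ouyang and Wijsen [9] studied self-joins in the class $\mathsf{GraphBCQ}$. Its atoms have the form $R(\underline{x},y_1,\dots,y_n)$, where the key $x$ is a variable and each $y_i$ is a variable or a constant. No variable occurs twice in an atom, and no variable is the key of two atoms.

**Theorem 1.1 ([9]).** *For every Berge-acyclic query $q$ in $\mathsf{GraphBCQ}$, $\mathsf{CERTAINTY}(q)$ is in **FO**, is **NL**-hard and expressible in least fixpoint logic, or is **coNP**-complete.*

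They ask what happens without Berge-acyclicity [9, Section 9.2], and point out that the query $\{R(\underline{x},y,z),R(\underline{z},x,y)\}$ already captures bipartite matching [6]. We find the boundary of polynomial time for the whole class and for its closure under union.

**Theorem 1.2.** *For every finite union $Q$ of queries in $\mathsf{GraphBCQ}$, $\mathsf{CERTAINTY}(Q)$ is in **PTIME** or **coNP**-complete. It is decidable, given $Q$, which case applies.*

The criteria appear in Theorem 4.1 and Section 9.1. Two families of examples show what any such criteria must be able to recognize.

First, let $\mathcal C$ be a nonempty family of pairwise incomparable subsets of $\{1,\dots,n\}$, each of size at least two. Put
$$Q_{\mathcal C}=\bigvee_{S\in\mathcal C}\{R_i(\underline{x_i},x_1,\dots,x_{i-1},x_{i+1},\dots,x_n): i\in S\}.$$

Second, let $s\ge2$ and $n=s^2+s+1$, and let $H\subseteq\mathbb Z_n$ have $s+1$ elements. With indices modulo $n$, put
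$$q_H=\{R(\underline{x_i},x_{i+1},\dots,x_{i+n-1}): i\in\mathbb Z_n\setminus H\}.$$
The set $H$ is a *planar difference set* if every nonzero residue is a difference of two elements of $H$ in exactly one way. Equivalently, its translates are the lines of a projective plane on $\mathbb Z_n$.

**Theorem 1.3.**

1. *$\mathsf{CERTAINTY}(Q_{\mathcal C})$ is in **PTIME** if $\mathcal C$ is the set of circuits of a matroid, and is **coNP**-complete otherwise.*
2. *$\mathsf{CERTAINTY}(q_H)$ is in **PTIME** if $H$ is a planar difference set, and is **coNP**-complete otherwise.*

For $n=7$, for instance, the four-atom query $q_{\{0,1,3\}}$ describes the Fano plane and is tractable, while $q_{\{0,1,2\}}$ is **coNP**-complete. Planar difference sets exist whenever $s$ is a prime power [14], and the prime power conjecture asserts that they exist for no other $s$. Unless **PTIME** = **NP**, listing the values of $s$ for which some $q_H$ is tractable therefore amounts to determining the orders of the cyclic projective planes.

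## 2 Related Work

Dichotomies for $\mathsf{CERTAINTY}(q)$ are known for self-join-free queries [10], queries over one binary relation [1], path queries [8], rooted tree queries [9] and queries with two atoms [12]. The **FO** boundary is known for all single queries in $\mathsf{GraphBCQ}$ [9]. Fontaine [7] showed that a dichotomy for arbitrary unions of conjunctive queries would imply the dichotomy for conservative constraint satisfaction.

Besides [9], the closest work is that of Padmanabha, Segoufin and Sirangelo [12]. For two-atom queries, they distinguish overlapping matches that form a fork from those that close into a triangle. Their tractable cases are solved by the fixpoint algorithm of [6] together with bipartite matching. Circuit elimination extends their triangle condition to matches of any size. Feder [5] showed in a similar spirit that a Boolean constraint violating a matroid-like exchange axiom can simulate fan-out.

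Our frugal facts adapt the frugal repairs of [9], and our order on trees is a Myhill–Nerode preorder. Independent transversals in a single matroid are handled by the theorems of Rado [13] and Edmonds [4]. Those theorems do not apply directly here, because each repair carries its own matroid and these matroids need not have a common extension.

## 3 Preliminaries

**Databases.** The schema is finite, and the first position of each relation is its key. The *block* $(c,R)$ of a database consists of its $R$-facts with key $c$, provided there is at least one. A set of facts is *consistent* if it has at most one fact per block. We write $C+f$ and $C-f$ for adding and removing a fact.

Fix a finite set $\Lambda$ that contains the constants of the query. We identify a conjunctive query with its canonical database, and refer to variables and constants alike as *elements*. Homomorphisms fix $\Lambda$. A *match* is a homomorphism from a query to a database. A *copy* renames the elements outside $\Lambda$ to fresh ones. A database is *pure* if none of its keys is in $\Lambda$.

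**Arcs.** A fact $R(\underline c,d_1,\dots,d_n)$ has an *arc* from $c$ to each $d_i$. A set of facts is *strongly connected* if its keys can all reach one another along its arcs. It is *plain* if it is a copy of a query in $\mathsf{GraphBCQ}$.

**Lemma 3.1.** *Every endomorphism of a plain, strongly connected set is surjective on facts.*

*Proof.* Some power of the endomorphism is idempotent and so fixes a fact. If it fixes a fact, it also fixes the unique facts keyed by the elements of that fact. By strong connectivity it fixes every fact. ∎

**Rooted queries.** A *tree query* is a query in $\mathsf{GraphBCQ}$ whose arcs between variables form a tree directed away from its root. These are the rooted tree queries of [9].

A query in $\mathsf{GraphBCQ}$ is *knotted* if it consists of a strongly connected set $K$ of at least two atoms, called its *knot*, and zero or more variable-disjoint tree queries. Each of these tree queries shares just its root variable with $K$.

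Tree queries and knotted queries are called *rooted*. The *head* of a rooted query is its root atom or its knot. Every atom is reachable from every key of the head. Hence, if a pure database consists of parts that share only elements of $\Lambda$, each match of a rooted query lies in one part.

**Matroids.** A family of pairwise incomparable nonempty sets is the set of circuits of a matroid if it satisfies *elimination*: for distinct members $C,D$ and $f\in C\cap D$, the set $(C\cup D)-f$ contains a member. We use two standard consequences [11]. Adding an element to an independent set creates at most one circuit. Moreover, the circuit in $(C\cup D)-f$ can be chosen to contain any prescribed $e\in D\setminus C$ (*strong elimination*).

## 4 The Complexity Classification

In Sections 4–8, $Q$ is a finite union of rooted queries with at most $k$ atoms each, and **all databases are pure**. Section 9 removes both restrictions.

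**Trees and their values.** An *$R$-tree* with root $z$ is a finite database defined recursively. It is either empty, or consists of a fact $R(\underline z,z_1,\dots,z_n)$, in which each $z_i$ is fresh or in $\Lambda$, together with an $S$-tree rooted at $z_i$ for every fresh $z_i$ and every relation name $S$. A tree is *safe* if it falsifies $Q$.

A *context* is a consistent database $\Gamma$ with a distinguished element $z\notin\Lambda$ that is the key of no $R$-fact. Let $\Gamma[t]$ be the result of attaching a copy of the $R$-tree $t$ at $z$. Define
$$s\preceq t\quad\text{if}\quad \Gamma[s]\models Q\ \text{ implies }\ \Gamma[t]\models Q\ \text{ for every context }\Gamma .$$
The equivalence classes of this preorder are the *$R$-values*. The empty tree has the least value. The unsafe trees, if there are any, form the greatest value. A root-preserving homomorphism from $s$ to $t$ implies $s\preceq t$.

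If $t$ is safe, a match in $\Gamma[t]$ can use $t$ only for subtrees of the query whose top atom is sent to the root fact of $t$. So a safe tree has the same value as its top $k$ levels, and there are finitely many values.

**Labellings.** A *labelling* $\ell$ assigns an $R$-value to each pair $(c,R)$. It assigns the least value whenever $c\in\Lambda$, and to all but finitely many pairs. It is *safe* if all its values are safe. Labellings are compared pointwise.

For $f=R(\underline c,d_1,\dots,d_n)$, write $\ell(f)=\ell(c,R)$. Let $\delta(f,\ell)$ be the value of the tree with root fact $R(\underline z,z_1,\dots,z_n)$, formed as follows. If $d_i\in\Lambda$, then $z_i=d_i$. Otherwise $z_i$ is fresh and carries a tree of value $\ell(d_i,S)$ for each $S$. Replacing subtrees one at a time shows that $\delta(f,\ell)$ is well defined and monotone in $\ell$.

The labelling $\ell$ is *exact* on a set $C$ if $\ell(f)=\delta(f,\ell)$ for all $f\in C$. A *labelled set* is a pair $(C,\ell)$ in which $C$ is consistent and $\ell$ is safe and exact on $C$.

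Form $C^\ell$ by attaching a tree of value $\ell(c,R)$ at every pair $(c,R)$ for which $C$ has no fact. We call $C$ *dependent under $\ell$* if $C^\ell\models Q$, and *independent* otherwise. This does not depend on the trees chosen. A *circuit* is a minimal dependent set.

**The criteria.** Consider the following conditions on $Q$.

- $\mathsf C_{\mathsf{order}}$: for every relation name $R$, the $R$-values are totally ordered.
- $\mathsf C_{\mathsf{raise}}$: let $C$ be a circuit under $\ell$, let $\ell^+\succeq\ell$ be safe, and put $E=\{f\in C:\ell^+(f)=\ell(f)\}$. If $E\neq\emptyset$ and $\ell^+$ is exact on $E$, then $E$ is dependent under $\ell^+$.
- $\mathsf C_{\mathsf{elim}}$: the circuits contained in any labelled set satisfy elimination.

**Theorem 4.1 (Dichotomy Theorem).** *Let $Q$ be a finite union of rooted queries. On pure databases, $\mathsf{CERTAINTY}(Q)$ is in **PTIME** if $Q$ satisfies $\mathsf C_{\mathsf{order}}$, $\mathsf C_{\mathsf{raise}}$ and $\mathsf C_{\mathsf{elim}}$, and is **coNP**-complete otherwise. The three conditions are decidable.*

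For decidability, note that a context witnessing $s\not\preceq t$ can be cut down to the at most $k$ facts used by one match. So the values, their order and $\delta$ are computable. Circuits have at most $k$ facts by Lemma 5.3 below. Each condition therefore involves finitely many cases up to isomorphism.

Informally, $\mathsf C_{\mathsf{order}}$ says that the trees alone never force a trade-off on a repair that tries to falsify $Q$. Condition $\mathsf C_{\mathsf{raise}}$ rules out a trade-off between keeping values small and breaking knots. Condition $\mathsf C_{\mathsf{elim}}$ controls how knots overlap.

**Example 4.2.** Let $q=\{R(\underline x,y),S(\underline y,x,w),R(\underline w,v),A(\underline v)\}$, whose knot consists of the first two atoms. Raise the label of $(x,R)$ to the value of the tree formed by the last two atoms. There is only one $S$-value, so the labelling stays exact on the $S$-fact. That fact alone is independent, and so $q$ violates $\mathsf C_{\mathsf{raise}}$.

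Section 5 develops labelled sets, and Section 6 solves the combinatorial problem behind the algorithm. Sections 7 and 8 prove the upper and lower bounds of Theorem 4.1. Section 9 derives Theorems 1.2 and 1.3.

## 5 Labelled Sets

Let $\mathbf r$ be consistent. The *unfolding* $u(\mathbf r,c,R)$ is the $R$-tree obtained by following facts for $k$ levels, starting from the $R$-fact with key $c$. Each occurrence of an element outside $\Lambda$ receives a fresh name. The unfolding is empty if there is no such fact.

The unfolding maps homomorphically to $\mathbf r$. Conversely, a tree query with at most $k$ atoms that matches at this fact also matches at the root of the unfolding. Let $\ell_{\mathbf r}(c,R)$ be the value of $u(\mathbf r,c,R)$.

**Lemma 5.1.**

1. *If no tree query of $Q$ matches in $\mathbf r$, then $(\mathbf r,\ell_{\mathbf r})$ is a labelled set.*
2. *If $(C,\ell)$ is a labelled set, then no tree query of $Q$ matches in $C^\ell$. Moreover, $u(C^\ell,c,R)$ has value $\ell(c,R)$ for every $c$ other than the fresh elements of the attached trees. If trees of smaller value are attached instead, this unfolding has value at most $\ell(c,R)$.*

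*Proof.* (1) Unfoldings of any depth map to $\mathbf r$, so they are safe. For $f\in\mathbf r$, the value $\delta(f,\ell_{\mathbf r})$ is that of the unfolding of depth $k+1$. This equals the value of its top $k$ levels.

(2) Apply the equations $\ell(f)=\delta(f,\ell)$ through $k$ levels. This shows that $\ell(c,R)$ is the value of a tree whose top $k$ levels are $u(C^\ell,c,R)$. That tree is safe, so the two have the same value. A match of a tree query would lie in an attached tree or lift to one of these unfoldings, and all of these are safe. The last statement follows from monotonicity of $\delta$, by induction on the depth. ∎

**Lemma 5.2 (Transfer).** *Let $(C,\ell)$ and $(C',\ell')$ be labelled sets. Let $h:C\to C'$ be a homomorphism with $\ell(c,R)\preceq\ell'(h(c),R)$ for all elements $c$ of $C$ and all $R$. If $C$ is dependent, then so is $C'$.*

*Proof.* In $C^\ell$, discard the trees at elements outside $C$, which no match uses. Replace the tree at each remaining pair $(c,R)$ by $u(C'^{\ell'},h(c),R)$. By Lemma 5.1 no value decreases, so the result satisfies $Q$. It also maps homomorphically to $C'^{\ell'}$. ∎

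In particular, dependence is preserved by adding facts and by raising labels.

Let $\theta$ be a match in $C^\ell$ of a member of $Q$. By Lemma 5.1 this member is knotted. Its knot $K$ is sent into $C$, because the facts of attached trees lie on no cycle.

Obtain $K_\theta$ from $K$ by replacing each variable that $\theta$ sends into $\Lambda$ by its image. By purity, none of these variables is a key. Give $K_\theta$ the labelling $\ell\theta(x,R)=\ell(\theta(x),R)$. Then $(K_\theta,\ell\theta)$ is a plain labelled set.

**Lemma 5.3 (Lifting).** *For every circuit $C$ under $\ell$, there is a match $\theta$ in $C^\ell$ such that $K_\theta$ is a circuit under $\ell\theta$ and $\theta(K_\theta)=C$. In particular, $C$ is strongly connected, contains a directed cycle, and has at most $k$ facts.*

*Proof.* Take any match $\theta$. For $W\subseteq K_\theta$, build $W^{\ell\theta}$ from the unfoldings of $C^\ell$, so that $\theta$ extends to a homomorphism $W^{\ell\theta}\to C^\ell$. The trees hanging from the knot match in these unfoldings, so $K_\theta$ is dependent. By Lemma 5.2, $\theta(K_\theta)$ is dependent, and hence equals $C$.

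Suppose that a proper subset $W$ of $K_\theta$ is dependent. A match in $W^{\ell\theta}$ composes to a match $\theta'$ in $C^\ell$, and it induces a homomorphism $K_{\theta'}\to K_\theta$ that is not surjective. There are finitely many sets of the form $K_\theta$. If this step could be repeated forever, one of them would have an endomorphism that is not surjective, contradicting Lemma 3.1. ∎

## 6 Finding an Independent Repair in PTIME

In this section, circuits are given as a list, and a set is independent if it contains none of them.

**Proposition 6.1.** *Fix $k$ and the schema. Suppose we are given a database and a list of pairwise incomparable circuits, each nonempty, consistent, strongly connected and of size at most $k$. Suppose that elimination holds for any two circuits whose union is consistent. Then in polynomial time we can find an independent repair or determine that there is none.*

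The circuits need not come from one matroid. For example, take blocks $\{a,a'\}$ and $\{b,b'\}$ with circuits $\{a,b\}$, $\{a,b'\}$ and $\{a',b\}$. In a matroid, $\{a',b'\}$ would have to be dependent too.

A *state* of a subdatabase $T$ is an independent set with exactly one fact from every block of $T$ except one, which is called its *hole*. We call $T$ *critical* if it has a state but no independent repair. Let $U(T)$ be the set of holes of its states.

Let $\sigma$ be a state of a critical $T$, and let $g\in T$ belong to its hole. Then $\sigma+g$ contains exactly one circuit $C$. For each $c\in C$, the set $\sigma+g-c$ is again a state. Passing to it is a *move*.

To *walk towards* a state $\tau$, repeatedly make a move with $g\in\tau$ and $c\notin\tau$, breaking ties in a fixed order. Each such move increases the intersection with $\tau$. So the walk reaches a state with the same hole as $\tau$ within $|T|$ moves.

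**Lemma 6.2.** *Given a critical $T$ and one state, we can compute $U(T)$, with a state for each hole, in polynomial time.*

*Proof.* Let $\sigma_0$ be the given state. Maintain a set $W$ of known holes, with a state $\tau_w$ for each $w\in W$. Initially $W$ contains the hole of $\sigma_0$.

A *round* consists of an initial segment of a walk towards some $\tau_w$, followed by at most two arbitrary moves. There are polynomially many sequences of at most $k$ rounds from $\sigma_0$, and we try them all. It suffices to show that one of them finds a new hole whenever $W\ne U(T)$.

Until a new hole is found, all states visited agree with $\sigma_0$ outside $W$. Consider a walk from $\sigma_0$ towards a state whose hole is outside $W$, and let $D$ be the first circuit on this walk that meets a block outside $W$. Then $D\subseteq T$ has the following property:

> $D$ has a fact $e$ outside $W$, and all its facts outside $W$ belong to $\sigma_0$.

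Let $\sigma$ be the current state. We show that one round either finds a new hole or decreases $|D\setminus\sigma|$, where $D$ may be replaced by another circuit with this property. Since $1\le|D\setminus\sigma|\le k$, this proves the claim.

Choose the block $w$ of a fact in $D\setminus\sigma$. Then $w\in W$, and we walk towards $\tau_w$. At each state there are two cases.

*Case 1: the hole contains a fact $g$ of $D$.* Insert $g$. If the resulting circuit is $D$, remove $e$, which gives a new hole. Otherwise remove a fact of that circuit that is not in $D$, which decreases $|D\setminus\sigma|$. Either way the round ends.

*Case 2: the hole contains no fact of $D$.* Let $C$ be the circuit of the next move of the walk. If $C$ meets a block outside $W$, move the hole there. If $C$ meets the block of a fact in $D\setminus\sigma$, move the hole there and finish as in Case 1.

Otherwise $C\cup D$ is consistent and $e\notin C$. Make the walk's move, removing some $c$. If $c\in D$, use strong elimination to replace $D$ by a circuit in $(C\cup D)-c$ that contains $e$. The set $D\setminus\sigma$ gains no fact.

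If the walk reaches hole $w$ and Case 1 does not apply there, then $D\setminus\sigma$ has lost its fact in $w$, and so has shrunk. ∎

**Lemma 6.3.** *Let $T$ be critical, with a given state, and suppose that its blocks outside $U(T)$ are singletons. Let $p\notin T$ belong to a block $z\in U(T)$. In polynomial time we can find an independent repair of $T+p$, if one exists.*

*Proof.* Suppose that $\alpha$ is such a repair. Necessarily $p\in\alpha$. Let $A$ consist of the facts of $\alpha$ whose keys are reachable in $\alpha$ from the key of $p$ by at most $k$ arcs. Since $\alpha$ is consistent, $|A|$ is bounded by a constant $m$.

By strong connectivity, every circuit in $T+p$ that contains $p$ and is consistent with $A$ lies inside $A$. As $A$ is independent, there is no such circuit. It therefore suffices to find any state of $T$ that has hole $z$ and contains $A-p$, and then to add $p$.

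The set $\alpha-p$ is a state of $T$. Take a sequence of walks from it that visits every hole. List the facts of $A-p$ that lie in blocks of $U(T)$ as $g_1,\dots,g_j$, in *decreasing* order of the first time at which their block is the hole.

Let $T_i$ be $T$ with the blocks of $g_1,\dots,g_i$ cut down to these facts. Each $T_i$ is critical and has the state $\alpha-p$. When the block of $g_i$ first becomes the hole, the facts $g_1,\dots,g_{i-1}$ are still present. So this block belongs to $U(T_{i-1})$.

From any state of $T_{i-1}$, Lemma 6.2 thus produces a state whose hole is the block of $g_i$. This is also a state of $T_i$. A final application to $T_j$ produces a state with hole $z$, and that state contains $A-p$.

The algorithm runs this procedure for every sequence of at most $m$ facts. It abandons a sequence if a required hole is unavailable, and otherwise tests the result for independence. ∎

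*Proof of Proposition 6.1.* Add the blocks one at a time. Let $\sigma$ be an independent repair of the earlier blocks, and let $g$ be a fact of the new block. If $\sigma+g$ is independent, continue with it. Otherwise $T=\sigma+g$ is critical.

While some block in $U(T)$ has a fact $p\notin T$, apply Lemma 6.3. If it finds an independent repair, go on to the next block. Otherwise replace $T$ by $T+p$. This is again critical, and $U(T)$ does not shrink, so the blocks outside $U(T)$ remain singletons.

Suppose that $T$ eventually contains all facts of all blocks in $U(T)$. If the current blocks had an independent repair $\alpha$, then from every state of $T$ we could make a move that inserts a fact of $\alpha$ and removes a fact outside $\alpha$. The intersection with $\alpha$ would grow forever. So no independent repair exists. ∎

## 7 Complexity Upper Bound

**Proposition 7.1.** *If $Q$ satisfies $\mathsf C_{\mathsf{order}}$, $\mathsf C_{\mathsf{raise}}$ and $\mathsf C_{\mathsf{elim}}$, then $\mathsf{CERTAINTY}(Q)$ on pure databases is in **PTIME**.*

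*Proof.* Start with the least labelling $\ell$ and repeat the following steps. Answer "yes" as soon as a label becomes unsafe, a required larger value does not exist, or a block loses all its facts.

1. While some block $B$ has $\ell(B)\prec\min_{f\in B}\delta(f,\ell)$, raise $\ell(B)$ to this minimum.
2. Call $f$ *frugal* if $\delta(f,\ell)=\ell(f)$. If some repair consisting of frugal facts is independent under $\ell$, answer "no".
3. Otherwise find a minimal set $U$ of blocks that has no independent selection of frugal facts. Raise the label of every block in $U$ to the next larger value. Then delete every fact $f$ with $\delta(f,\ell)\prec\ell(f)$.

By Lemma 5.3 and $\mathsf C_{\mathsf{elim}}$, Proposition 6.1 applies to the frugal facts and their circuits. It performs the test in Step 2, and repeated calls that drop one block at a time find $U$. Labels only increase, so the running time is polynomial.

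We maintain two invariants.

- **(I1)** Every falsifying repair $\mathbf r$ of the input uses only remaining facts and satisfies $\ell\preceq\ell_{\mathbf r}$.
- **(I2)** Every remaining fact $f$ satisfies $\ell(f)\preceq\delta(f,\ell)$.

Invariant (I1) justifies the answer "yes". The answer "no" is correct because pairs that are not blocks keep the least label, so that we may take $\mathbf r^\ell=\mathbf r$ for a repair $\mathbf r$.

Step 1 preserves both invariants, by monotonicity of $\delta$ and Lemma 5.1(1). After Step 1, every block contains a frugal fact. For Step 3 we use the following claim, in which $\ell$ is the labelling before that step.

*Claim.* Let $\ell^+\succeq\ell$ be safe, and suppose that $U_0=\{B\in U:\ell^+(B)=\ell(B)\}$ is nonempty. Let $E_0$ consist of one remaining fact from each block of $U_0$, and let $\ell^+$ be exact on $E_0$. Then $E_0$ is dependent under $\ell^+$.

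Each $f\in E_0$ is frugal, because
$$\ell(f)\preceq\delta(f,\ell)\preceq\delta(f,\ell^+)=\ell^+(f)=\ell(f).$$
By minimality of $U$, the blocks of $U\setminus U_0$ have an independent frugal selection $\sigma$. The set $\sigma\cup E_0$ contains a circuit $C$ under $\ell$, and $C$ must meet $E_0$. By $\mathsf C_{\mathsf{raise}}$, the set $C\cap E_0$ is dependent under $\ell^+$. This proves the claim.

Let $\mathbf r$ be a falsifying repair. The claim, applied to $\ell^+=\ell_{\mathbf r}$ and the facts of $\mathbf r$, shows that $\ell_{\mathbf r}$ exceeds $\ell$ on every block of $U$. So the raised labelling $\ell'$ still satisfies $\ell'\preceq\ell_{\mathbf r}$.

Now let $f$ be a deleted fact. By (I2), its block $B$ is in $U$ and $\delta(f,\ell')=\ell(B)$. Let $\ell^+$ agree with $\ell'$, except that $\ell^+(B)=\ell(B)$. By monotonicity, $\ell^+$ is exact on $\{f\}$. The claim shows that $\{f\}$ is dependent under $\ell^+$. By Lemma 5.2, no falsifying repair contains $f$.

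Thus (I1) is preserved, and the deletions restore (I2). ∎

## 8 Complexity Lower Bounds

We show that the failure of any one of the three conditions implies **coNP**-hardness.

### 8.1 Failure of $\mathsf C_{\mathsf{order}}$ or $\mathsf C_{\mathsf{raise}}$

The first lemma provides a test for a tree that a repair can disable by changing one fact.

**Lemma 8.1.** *Let $s\not\preceq t$ be safe $R$-trees. There is a context $(\Gamma,z)$ with a fact $g$, whose key we call $b$, such that:*

1. *$\Gamma[s]\models Q$;*
2. *$z$ is not a key in $\Gamma$, and $g$ is the only fact with key $b$;*
3. *for $v\in\{s,t\}$, copies of $\Gamma[t]$ and $(\Gamma-g)[v]$ glued at $b$ together falsify $Q$.*

*Proof.* Call a context *good* if $\Gamma[s]\models Q$, $\Gamma[t]\not\models Q$, $z$ is not a key, and each element on a directed cycle is the key of only one fact.

A good context exists. Take any context $\Gamma_0$ witnessing $s\not\preceq t$, and a match of some $p\in Q$ in $\Gamma_0[s]$. Delete from $p$ the subtrees sent into $s$, and identify their root variables as $z$. The resulting $\Gamma$ is good, since $\Gamma[t]$ maps to $\Gamma_0[t]$.

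Choose a good $\Gamma$ with the fewest facts on cycles and, subject to that, the fewest facts.

If $\Gamma$ has a cycle, let $g$ be a fact on it. Obtain $\Gamma'$ by replacing $g$ with its unfolding in $\Gamma[t]$.

If $\Gamma$ is acyclic, let $g$ be the image of the root atom under a match in $\Gamma[s]$. By minimality this match uses all of $\Gamma$, so acyclicity implies that $b$ occurs in no other fact. Put $\Gamma'=\Gamma-g$.

In both cases $\Gamma'[t]$ maps to $\Gamma[t]$ and so falsifies $Q$. By minimality, $\Gamma'[s]$ falsifies $Q$ too. Now consider a match in the database of (3). If its head lies in the copy of $\Gamma-g$, it lifts to $\Gamma'[v]$. Otherwise it lies entirely in $\Gamma[t]$ or in $v$. All of these are impossible. ∎

A *switch* is a database $G$ with finitely many triples $(z_a,s_a,t_a)$. Here $z_a$ is the key of exactly one block, with relation name $R_a$, and $s_a\not\preceq t_a$ are safe $R_a$-trees. We require the following.

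- **(S1)** Every falsifying repair of $G$ contains, for some $a$, a copy of $s_a$ rooted at $z_a$.
- **(S2)** There are two falsifying repairs such that, for every $a$, the unfolding at $(z_a,R_a)$ is $\preceq t_a$ in one of them and $\preceq s_a$ in the other.

**Lemma 8.2.** *If a switch exists, then $\mathsf{CERTAINTY}(Q)$ is **coNP**-hard.*

*Proof.* We use the theorem of Dinur, Regev and Smyth [3]: for every constant $c\ge2$, it is **NP**-hard to distinguish 3-uniform hypergraphs that are 2-colourable from those that are not $c$-colourable. A colouring must leave no edge monochromatic.

Given a hypergraph, take one copy of $G$ for each vertex. Let $\Gamma_a$ be the context of Lemma 8.1 for $s_a$ and $t_a$. For each edge and each $a$, take three copies of $\Gamma_a$ glued at $b$. Identify their elements $z$ with the elements $z_a$ of the three vertices of the edge. A repair selects one of these three copies through its choice at $b$.

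Suppose that a repair falsifies $Q$. Colour each vertex by an index $a$ given by (S1). If an edge had all its vertices coloured $a$, the selected copy of $\Gamma_a$ would complete a copy of $\Gamma_a[s_a]$. So this is a colouring with a constant number of colours.

Conversely, given a 2-colouring, use the two repairs of (S2) for the two colours. For each edge and each $a$, select a vertex whose unfolding at $z_a$ is $\preceq t_a$.

No arc leaves a copy of $G$, so no match has its head there. Any other match has its head in one copy of some $\Gamma_a$, and it can leave that copy only through $z$ or into the selected copy. Unfold below the elements $z$, and replace the unfoldings by $s_a$ or $t_a$ as (S2) allows. The result satisfies $Q$, contradicting Lemma 8.1(3). ∎

**Lemma 8.3.** *If $Q$ violates $\mathsf C_{\mathsf{order}}$ or $\mathsf C_{\mathsf{raise}}$, then a switch exists.*

*Proof.* Incomparable trees $s$ and $t$ are nonempty and safe. Gluing them at their root $z$ gives a switch with triples $(z,s,t)$ and $(z,t,s)$.

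Now let $C,\ell,\ell^+,E$ violate $\mathsf C_{\mathsf{raise}}$. Lemma 5.2 implies $E\neq C$. Take a match $\theta$ of some $p\in Q$ as in Lemma 5.3, and write $K=K_\theta$. Let $E'\subseteq K$ be the preimage of $E$, and put $D=K\setminus E'$. Both sets are nonempty. Fix $g\in E'$. For each $d\in D$, choose trees $s_d$ and $t_d$ of values $\ell^+(\theta d)$ and $\ell(\theta d)$. Then $s_d\not\preceq t_d$.

Let $P$ be $K$ together with the hanging trees of $p$. Form $G$ from two copies of $P$, glued at the key of $g$. In each copy, attach $s_d$ at the key of every $d\in D$, as an alternative to $d$. The triples consist of these keys with $s_d$ and $t_d$.

A repair keeps $g$ in one of the copies. If it also kept all of $D$ in that copy, it would satisfy $p$. This proves (S1).

For (S2), keep $g$ and all the trees $s_d$ in the first copy, and keep $D$ in the second. The knot facts kept are $E'$ in the first copy and $K-g$ in the second.

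Label the second copy by $\ell\theta$. Label the first by $\ell\theta$ as well, except on the blocks of $D$, where we use $\ell^+\theta$. This last labelling lies between $\ell\theta$ and $\ell^+\theta$, so it is exact on $E'$. The two labellings agree at the shared key, because $K$ is plain.

The set $E'$ is independent by Lemma 5.2, and $K-g$ is independent because $K$ is a circuit. No arc leads from the first part into the second, so a strongly connected subset lies in one part. Their union is therefore independent.

The trees attached to this union in our repair have values at most their labels, and the leftover parts of discarded trees are safe. So the repair falsifies $Q$. By Lemma 5.1(2), its unfoldings at the keys of $D$ are $\preceq s_d$ in the first copy and $\preceq t_d$ in the second. Exchanging the two copies gives the other repair. ∎

### 8.2 Failure of $\mathsf C_{\mathsf{elim}}$

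**Lemma 8.4.** *If $Q$ violates $\mathsf C_{\mathsf{elim}}$, then $\mathsf{CERTAINTY}(Q)$ is **coNP**-hard.*

*Proof.* **The gadget.** In some labelled set there are distinct circuits $C_1,C_2$ and a fact $f_0\in C_1\cap C_2$ such that $X-f_0$ is independent, where $X=C_1\cup C_2$. Choose them with $|X|$ minimum. Pick $f_1\in C_1\setminus C_2$ and $f_2\in C_2\setminus C_1$.

The set $X-f_1-f_2$ is independent. Otherwise a circuit in it would contain $f_0$ and would form a smaller violation with $C_1$. Call $f_0,f_1,f_2$ the *ports*. Removing ports makes $X$ independent exactly when we remove $f_0$, or both $f_1$ and $f_2$.

**The connecting circuits.** The *sort* of a fact in a labelled set consists of its relation name and all the labels at its key. By Lemma 5.3, each port has the same sort as some fact in a plain circuit. We choose these circuits so that gluing will create no unintended matches.

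Let $A$ be an $R$-fact in a plain circuit $W$. For a word $w$ of non-key positions, define $A\cdot w$ as follows. Put $A\cdot\varepsilon=A$. Let $A\cdot wj$ be the fact of $W$ whose key is the $j$-th non-key element of $A\cdot w$, if there is one. Put
$$\chi_A(w)=\begin{cases}0&\text{if }A\cdot w\text{ is undefined},\\ 2&\text{if }A\cdot w\text{ is an }R\text{-fact},\\ 1&\text{otherwise.}\end{cases}$$
List words by length and then alphabetically, and compare the sequences $\chi_A$ lexicographically.

For $i=0,1,2$, choose a labelled plain circuit $W_i$ and a fact $A_i\in W_i$ of the same sort as $f_i$, with $\chi_{A_i}$ least possible. There are finitely many candidates up to isomorphism. A plain set with a cycle has at least two facts, so we can also fix $B_i\in W_i-A_i$.

An *$i$-wire* is a chain of $2k+1$ copies of $W_i$, called *links*. The first two links share the key of $B_i$, the second and third share the key of $A_i$, and so on alternately. The wire begins at the key of $A_i$ in the first link and ends at the key of $B_i$ in the last. Of the two facts $A_i$ and $B_i$ in a link, the one nearer the beginning is its *entry* and the other is its *exit*.

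**The reduction.** We reduce from SAT. As in [15], give each occurrence of a variable its own name, and tie these names together by a cycle of implications. Let $\mathcal F_1$ be the original clauses and $\mathcal F_2$ the implications. Each literal occurs at most once in each family. Let $\mathcal F_0$ consist of the pairs $\{x,\bar x\}$.

Take a copy $X_\lambda$ of $X$ for each literal $\lambda$. For each member of $\mathcal F_i$ and each literal $\lambda$ in it, add an $i$-wire that begins at the key of $f_i$ in $X_\lambda$. Identify the ends of all wires for the same member. Delete any port that has no wire.

Call the resulting set of facts $N$. Identified elements have equal labels, so $N$ inherits a labelling $\ell$ that is exact on all its facts. The input database is $N$ with a tree of value $\ell(c,R)$ attached at each pair for which $N$ has no fact. It has a falsifying repair exactly when $N$ has an independent repair.

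Suppose that $N$ has an independent repair. For each member of each $\mathcal F_i$, it contains the last exit of one wire. No link keeps both its entry and its exit, so this wire keeps all its exits, and its port is kept too.

Call $\lambda$ *rejected* if $X_\lambda$ keeps $f_0$. At least one of $x$ and $\bar x$ is rejected. Every clause has a literal that keeps $f_1$ or $f_2$ and so is not rejected. Making the non-rejected literals true satisfies the formula.

Conversely, take a satisfying assignment. Select the wire of the false literal in each pair of $\mathcal F_0$, and the wire of one true literal in each clause. In selected wires keep the exits and the port. In the other wires keep the entries. In the resulting repair $\rho$, each $X_\lambda\cap\rho$ is independent and each link misses a fact.

**The repair $\rho$ is independent.** Suppose that it contains a circuit $C$. A simple directed cycle that uses more than one link or gadget copy must traverse a whole wire, and so has length greater than $k$. Since $C$ is strongly connected and $|C|\le k$, we obtain the following.

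> $(*)$ If a fact of $C$ in a link $L$ has an arc to a key $c$ of $C$, then $L$ has a fact with key $c$, and that fact belongs to $C$.

Also, unless it is the beginning of a wire, a key of a link is the key of only one fact of $\rho$.

Suppose first that $C$ contains no entry of a first link. By $(*)$, the set $C$ then lies in a single link or in a single $X_\lambda$. Both are impossible.

So $C$ contains the entry $A$ of a first link $L$. Let $R$ be its relation name. By Lemma 5.3, there are a plain circuit $W'$, a label-preserving homomorphism $\theta$ from $W'$ onto $C$, and a fact $A'$ with $\theta(A')=A$. By our choice of the links, $\chi_A\le\chi_{A'}$ lexicographically.

We show, by induction along the list of words, that $\chi_{A'}(w)=\chi_A(w)$, and that $\theta(A'\cdot w)=A\cdot w$ whenever these facts are defined. This is clear for the empty word.

Let $w=vj$, and suppose that $A'\cdot w$ is defined. Then $\theta(A'\cdot v)=A\cdot v$. By $(*)$, the fact $A\cdot w$ is defined, belongs to $C$, and has the same key as $\theta(A'\cdot w)$. If this key is not the beginning of the wire, the two facts coincide. If it is the beginning, then $A\cdot w=A$ and $\chi_A(w)=2$.

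So $\chi_{A'}(w)\le\chi_A(w)$, and this also holds when $A'\cdot w$ is undefined. The sequences agree on all earlier words, so equality follows. At the beginning of the wire, equality means that $\theta(A'\cdot w)$ is an $R$-fact, and by consistency it is $A$. This completes the induction.

Every fact of $L$ has the form $A\cdot w$. Hence $L\subseteq C\subseteq\rho$, although $L$ misses a fact. This contradiction completes the proof. ∎

All instances constructed in this section are pure. Together with Proposition 7.1, this proves Theorem 4.1.

## 9 Extending the Dichotomy

### 9.1 From rooted queries to all unions

*Proof of Theorem 1.2.* Minimize the union $Q$, so that every endomorphism of a disjunct is an automorphism and no disjunct maps to another. This only deletes atoms and disjuncts. Let $k$ bound the size of the disjuncts.

**Components that are not rooted.** Suppose that a disjunct $q$ has two atoms that share a variable at non-key positions and whose keys are not mutually reachable. Give the atoms of $q$ distinct relation names to obtain $q^{\mathsf{sjf}}$.

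The key of either atom determines no further variable through the remaining atoms, because keys are not shared. So the two atoms attack each other in the sense of [10], and one of the attacks is strong. Koutris and Wijsen [10] prove that a self-join-free query with such a pair of atoms has a **coNP**-complete certainty problem.

We transfer this hardness by the tagging reduction of [16, 9]. In a fact for an atom $F$ of $q^{\mathsf{sjf}}$, restore the original relation name. Where $F$ has the symbol $y$, replace the value $a$ by $\langle a,y\rangle$, unless $y$ is the constant $a$. This gives a bijection between repairs, and a match of $q^{\mathsf{sjf}}$ gives a match of $q$.

The projection $\pi:\langle a,y\rangle\mapsto y$ is a homomorphism to $q$, so no other disjunct matches. If $\theta$ is a match of $q$, then $\pi\theta$ is an automorphism, and $\theta(\pi\theta)^{-1}$ yields a match of $q^{\mathsf{sjf}}$. Hence $\mathsf{CERTAINTY}(Q)$ is **coNP**-hard.

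Otherwise, all predecessors of any variable lie in one strongly connected component of the arc graph. A component that contains a cycle then has no incoming arcs, and every other component has at most one parent component. It follows that each connected component of each disjunct is rooted. We assume this from now on.

**Constants as keys.** The *base* of a consistent database $\mathbf r$ consists of the facts on walks of at most $k$ facts that start at a key in $\Lambda$. Bases have bounded size, so there are finitely many up to isomorphism. Write $\mathbf r^\circ$ for $\mathbf r$ without the facts whose key is in $\Lambda$.

For a base $A$ and a rooted query $p$, let $p_A$ be *true* if $A\models p$. Otherwise, let $p_A$ be the union of all queries obtained as follows. Choose zero or more disjoint subtrees of $p$ outside its head. Delete each of them, and replace its root variable by a constant of $\Lambda$ at which that subtree matches in $A$. All these queries are rooted.

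If $\mathbf r$ has base $A$, then
$$\mathbf r\models p\iff\mathbf r^\circ\models p_A .$$
Indeed, a match that sends a key of the head into $\Lambda$ lies in $A$. Any other match can be cut at the topmost keys that it sends into $\Lambda$. For the converse, reattach the deleted subtrees.

Substitute $p_A$ for every connected component $p$ in $Q$. Write the result as a conjunction of unions of rooted queries, and delete conjuncts until none is implied by another. Call the remaining unions the *constituents* for $A$. The finitely many constituents can be computed from $Q$.

Suppose that all constituents satisfy the three conditions. Given $\mathbf{db}$, enumerate its consistent subsets $A$ of bounded size. Let $\mathbf{db}_A$ be $\mathbf{db}$ without the facts that conflict with $A$. The set $A$ is the base of some repair exactly when it is the base of every repair of $\mathbf{db}_A$, so this can be tested on one repair. For each such $A$, use Theorem 4.1 to test whether all its constituents are certain on $(\mathbf{db}_A)^\circ$. This decides $\mathsf{CERTAINTY}(Q)$ in polynomial time.

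Suppose instead that a constituent $P$ for some $A$ violates a condition. Every other constituent for $A$ has a disjunct whose canonical database falsifies $P$. Given a pure input for $P$, add copies of these disjuncts and a copy of $A$.

Every repair now has base $A$ and satisfies the other constituents. Also $A^\circ\not\models P$, because each disjunct of $P$ comes from a component $p$ with $A\not\models p$. So a repair satisfies $Q$ exactly when its restriction to the original input satisfies $P$. Theorem 4.1 gives **coNP**-hardness. ∎

### 9.2 Matroids and projective planes

*Proof of Theorem 1.3.* Here $\Lambda=\emptyset$, so all databases are pure. Every atom belongs to a knot, so no match uses an attached tree, and each relation name has just one value. Thus $\mathsf C_{\mathsf{order}}$ and $\mathsf C_{\mathsf{raise}}$ hold, and the circuits are the minimal images of matches. It remains to check elimination.

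(1) Each fact determines the values of $x_1,\dots,x_n$. The $n$ facts for one tuple of values are consistent, and their circuits form a copy of $\mathcal C$. So $\mathsf C_{\mathsf{elim}}$ holds exactly when $\mathcal C$ satisfies elimination.

(2) Two matches that share a fact lie among the rotations of one tuple. Identify these rotations with $\mathbb Z_d$, where $d$ divides $n$. The circuits among them are the translates of the image of $\mathbb Z_n\setminus H$ in $\mathbb Z_d$.

Suppose that $H$ is a planar difference set. If $d=n$, the circuits are the complements of lines. Given two lines and a point $f$ on neither, the line through $f$ and their intersection point witnesses elimination. If $d<n$, then $H$ contains no coset of the subgroup of order $n/d\ge3$, since a difference would repeat. The only circuit is then all of $\mathbb Z_d$, and there is nothing to check.

Conversely, suppose that elimination holds, and consider the rotations of a tuple of distinct constants. They form a consistent set. Since $\gcd(n,s+1)=1$, the $n$ translates of $H$ are distinct, so each point lies in $s+1\ge2$ of them.

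Let $a\ne f$ be points, and take two translates through $a$. If neither contains $f$, elimination gives a translate that contains both their intersection and $f$. So any two points lie in a common translate. Thus each of the $s(s+1)$ nonzero residues is a difference in $H$. There are exactly $s(s+1)$ ordered pairs of distinct elements of $H$, so each residue occurs exactly once. ∎

### 9.3 Open Challenges

Our classification is coarser than Theorem 1.1 in two respects. It does not separate the tractable cases into smaller complexity classes or logics. Its decision procedure is also an exhaustive search, whereas the criteria of [9] can be tested in polynomial time.

We keep the restriction that distinct atoms have distinct key variables. Lemma 3.1 and the wires of Lemma 8.4 depend on it. Proposition 6.1 does not, so it may be of use for queries with shared keys.

## 10 Conclusion

We have located the boundary between **PTIME** and **coNP**-completeness for all finite unions of $\mathsf{GraphBCQ}$ queries. Beyond the Berge-acyclic case, tractability depends on circuit elimination as well as on an order among trees. The bipartite matching query corresponds to the matroid with three parallel elements. Unions realize every loopless matroid that has a circuit, and single queries already realize the duals of all cyclic projective planes.
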